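# Approximate Optimal Transport Cannot Count: A Sharp $\sqrt N$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum-flow GFlowNet solves an optimal transport (OT) problem on a graph that may be exponentially large, in the hope that approximating the optimum is easier than computing it. For closely related problems this hope is false, because arithmetization turns exact PSPACE-hardness into hardness of approximation. We prove that OT resists this method. Let transport problems of arbitrary size, with costs at most $D$, depend on $N$ bits through polynomials of degree $d$ over a finite field. Computing the majority of the bits from $q$ adaptive $\varepsilon$-approximations of optimal costs requires $qdD/\varepsilon=\Omega(\sqrt N)$. The threshold is sharp: at degree $O(\sqrt N)$, one query of constant accuracy computes any Boolean function. The lower bound follows from a coarea inequality for the rank of polynomial matrices. It yields an affine oracle relative to which exact OT is PSPACE-hard while approximate OT is not even PP-hard. We also solve in closed form a permutation benchmark that was considered intractable.

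## 1. Introduction

Generative Flow Networks (GFlowNets; Bengio et al., 2021) sample discrete objects by walking on a directed graph. When the graph has cycles, one seeks the policy of least total flow (Brunswic et al., 2024; Morozov et al., 2025). Maksimov et al. (2026) showed that, once the initial distribution is fixed, this is the OT problem for the shortest-path cost. They proposed GFlowNets as approximate solvers on combinatorial spaces too large for exact methods. This raises a basic question: **on such spaces, is approximate transport easier than exact transport?**

Earlier work points both ways. Some succinct OT problems are #P-hard but admit approximation algorithms (Taşkesen et al., 2023), and product sources admit efficient, generally suboptimal, transports (Beigi et al., 2025). With many marginals, approximation can be NP-hard (Altschuler & Boix-Adserà, 2021). Approximation is PSPACE-hard for stochastic planning (Condon et al., 1997) and, as Ben Daniel (2026) recently proved, for causal transport between two programs. The last two results rest on the arithmetization behind $\mathrm{IP}=\mathrm{PSPACE}$ (Shamir, 1992). Exact OT on succinct graphs is PSPACE-hard, so one might expect the same method to apply to it.

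In this paper, we show that arithmetization in a fixed characteristic cannot do this. Stability of the OT cost is not enough to explain why: after the input is encoded by polynomials, flipping one bit can change almost all the masses. Our argument combines two facts. First, an OT cost is an affine function of the rank of a polynomial matrix. Second, the level sets of such a rank have small boundary, when boundary is measured by Hilbert functions.

Our contributions are as follows.

1. We prove a coarea inequality for ranks and transport costs (Theorem 3.3). It implies that approximate OT cannot compute majority below degree $\sqrt N$, whatever the size of the graph (Theorem 3.4). At degree $O(\sqrt N)$ it computes every function (Theorem 3.5).
2. We separate exact from approximate OT relative to an affine oracle, and unconditionally under $\mathrm{AC}^0[p]$ reductions (Theorem 3.6). To our knowledge, no barrier of this kind was known for transport or matching.
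3. We give the optimal cost and an efficient optimal policy for the permutation benchmark of Maksimov et al. (2026), for every $n$ (Theorem 4.1). At $n=20$ the optimum is $2.306$, while their more accurate sampler spends $4.436$.

We do not determine the unrelativized complexity of approximate OT. It remains NP-hard, and our barrier does not cover reductions that work over the integers or mix characteristics.

## 2. Background

### 2.1 Minimum Flows and Kantorovich OT

Let $\mathcal L,\mathcal R$ be distributions on finite sets $U,X$. For a cost $c$, write
$$\mathrm{OT}^\star=\min_\Pi\sum_{u,x}c(u,x)\Pi_{u,x},$$
where $\Pi$ ranges over couplings of $\mathcal L$ and $\mathcal R$. Suppose $c$ is the distance in a directed graph. By Theorem 3.2 of Maksimov et al. (2026), $\mathrm{OT}^\star$ is the least total mass of an edge flow $\mathcal F\ge0$ with
$$\sum_{s'}\mathcal F(s\to s')-\sum_{s'}\mathcal F(s'\to s)=\mathcal L(s)-\mathcal R(s).\tag{1}$$
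The associated policy starts from $\mathcal L$. At $s$ it stops or moves to $s'$ with probabilities proportional to $\mathcal R(s)$ and $\mathcal F(s\to s')$.

### 2.2 Boundaries via Hilbert Functions

Fix a prime $p$. For $A\subseteq\{0,1\}^N$, let $P_k(A)$ be the space of functions on $A$ given by polynomials of degree at most $k$ over a field of characteristic $p$. Its dimension $h_A(k)$ is the rank of a zero-one matrix, so it does not depend on the choice of field. We have $h_A(k)=0$ for $k<0$ and $h_A(k)=|A|$ for $k\ge N$. The use of this *Hilbert function* in lower bounds is due to Smolensky (1993).

**Definition 2.1.** Put $\Phi(A)=\sum_{k\ge0}(|A|-h_A(k))$. The *boundary* between disjoint sets $A,B$ is
$$\partial(A,B)=\Phi(A\cup B)-\Phi(A)-\Phi(B)=\sum_{k\ge0}\big[h_A(k)+h_B(k)-h_{A\cup B}(k)\big].\tag{2}$$
The *variation* of a real function $g$ on a set $Y$ is
$$V_Y(g)=\int_{\mathbb R}\partial\big(Y\cap\{g<t\},\,Y\cap\{g\ge t\}\big)\,dt.$$

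Since $\partial$ is symmetric, $V_Y(ag+b)=|a|V_Y(g)$.

The number $h_A(k)$ is the rank of the evaluation functionals at the points of $A$, so it is submodular in $A$. Hence every summand of (2) is nonnegative, and $\partial(A,B)$ can only grow when $A$ grows. Now let a discrete set $\Theta$ of thresholds for $g$ cut $Y$ into cells $C$. Splitting off the cells from lowest to highest and using this monotonicity gives
$$\Phi(Y)-\sum_C\Phi(C)\le\sum_{t\in\Theta}\partial\big(Y\cap\{g<t\},\,Y\cap\{g\ge t\}\big).\tag{3}$$

## 3. Optimal Transport and Low-Degree Polynomials

Consider a family of transport problems $(\mathcal L_z,\mathcal R_z,c_z)$ on fixed finite sets $U,X$, indexed by $z\in\{0,1\}^N$. Call a set of inputs a *degree-$d$ event* if its indicator is a polynomial of degree at most $d$ over $\mathbb F_p$.

**Assumption 3.1** (family of degree $d$ with costs at most $D$).

- There are an integer $Q$, finitely many points $u_i\in U$ and $x_j\in X$ (repetitions allowed), and degree-$d$ events $A_i,B_j$ such that, for every $z$, the two probability distributions are
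$$\mathcal L_z=\frac1Q\sum_i\mathbb I[z\in A_i]\,\delta_{u_i},\qquad\mathcal R_z=\frac1Q\sum_j\mathbb I[z\in B_j]\,\delta_{x_j}.$$
- The costs lie in $\{0,\dots,D\}$, and each set $\{z:c_z(u,x)\le\ell\}$ is a union of any number of degree-$d$ events.

Nothing bounds $Q$, $|U|$ or $|X|$. The first condition holds for a sampler with $Q$ equally likely seeds if each event "seed $\omega$ produces state $u$" has degree at most $d$. The second holds for the graph cost $\min(\mathrm{dist},D)$ if the presence of each edge is an event of degree at most $d/D$: take the union over paths.

### 3.1 Rank formulation

We combine the unfolded graph of Kao et al. (2001) with the matching matrix of Edmonds (1967).

**Proposition 3.2.** *Under Assumption 3.1 there is a matrix $M(z)$ over an extension field of $\mathbb F_p$, with entries of degree at most $3d$ in $z$, such that*
$$\operatorname{rank}M(z)=Q\,\big(D-\mathrm{OT}^\star(z)\big)\quad\text{for every }z.$$

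*Proof.* 1. Fix $z$. Call $i$ active if $z\in A_i$, and $j$ active if $z\in B_j$. Each side has $Q$ active indices. Give an active pair the weight $w_{ij}=D-c_z(u_i,x_j)\ge0$. By Birkhoff's theorem, the maximum weight of a matching is $Q(D-\mathrm{OT}^\star(z))$. By Egerváry's theorem, it also equals
$$\min\Big\{\sum_ia_i+\sum_jb_j:\ a_i,b_j\in\{0,\dots,D\},\ a_i+b_j\ge w_{ij}\Big\}.\tag{4}$$

2. Form a bipartite graph on pairs $(i,\alpha)$ and $(j,\beta)$ with $1\le\alpha,\beta\le D$. Join them when $i,j$ are active and $\alpha+\beta\le w_{ij}+1$. A feasible point of (4) gives the vertex cover $\{\alpha\le a_i\}\cup\{\beta\le b_j\}$.

Conversely, given a cover, let $a_i$ be maximal such that $(i,1),\dots,(i,a_i)$ all belong to it, and define $b_j$ likewise. If $a_i+b_j<w_{ij}$, the edge between $(i,a_i+1)$ and $(j,b_j+1)$ would be uncovered. So the minimum cover has size (4). By König's theorem, so does the maximum matching.

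3. Write $\{z:c_z(u_i,x_j)\le D+1-\alpha-\beta\}$ as a union of degree-$d$ events $E$. With independent indeterminates $t$, set
$$M_{(i,\alpha),(j,\beta)}(z)=\mathbb I[z\in A_i]\,\mathbb I[z\in B_j]\sum_Et_{i,\alpha,j,\beta,E}\,\mathbb I[z\in E].$$
For each $z$, the nonzero entries sit exactly on the edges of the graph in step 2. They are linear forms in disjoint sets of indeterminates, so no terms cancel in any minor. The rank over $\mathbb F_p(t)$ is therefore the size of a maximum matching. ∎

### 3.2 Coarea inequality

**Theorem 3.3.** *Let $M(z)$ be a matrix of any size over a field of characteristic $p$, with entries of degree at most $\delta$. Put $\rho(z)=\operatorname{rank}M(z)$. For every $Y\subseteq\{0,1\}^N$,*
$$V_Y(\rho)\le\delta\sum_{z\in Y}\rho(z).\tag{5}$$
*Consequently, under Assumption 3.1,*
$$V_Y(\mathrm{OT}^\star)\le3dD\,|Y|.\tag{6}$$

*Proof.* 1. Let $r=\max_Y\rho$ and $Y_a=\{z\in Y:\rho(z)\ge a\}$. Then
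$$V_Y(\rho)=\sum_{a=1}^r\partial(Y\setminus Y_a,Y_a).$$

Pass to an infinite extension field, and replace $M$ by an $r\times r$ matrix $SMT$ with $S,T$ constant. For each $z\in Y$ and $a\le\rho(z)$, the leading $a\times a$ minor of $SM(z)T$ is a nonzero polynomial in the entries of $S,T$. There are finitely many such minors, so we can make them all nonzero. This preserves the degree bound and the ranks on $Y$. For every $z\in Y$ we now have:

- (i) the first $\rho(z)$ columns of $M(z)$ are independent;
- (ii) a vector in the image of $M(z)$ is zero if its first $\rho(z)$ coordinates vanish.

Fix $k\ge0$, and consider the space
$$W=\{z\mapsto M(z)v(z):\ v\in P_{k-\delta}(Y)^r\}\subseteq P_k(Y)^r.$$
We bound its dimension from both sides.

2. For each $a$, choose a subspace $E_a\subseteq P_{k-\delta}(Y)$ of dimension $h_{Y_a}(k-\delta)$ on which restriction to $Y_a$ is injective. Take a nonzero $v\in E_1\times\dots\times E_r$, and let $a$ be the last index with $v_a\ne0$. Some $z\in Y_a$ has $v_a(z)\ne0$. At that point $M(z)v(z)$ is a nontrivial combination of the first $a\le\rho(z)$ columns, so it is nonzero by (i). Thus
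$$\dim W\ge\sum_ah_{Y_a}(k-\delta).$$

3. Suppose $w\in W$ has $w_1=\dots=w_{a-1}=0$. By (ii), $w$ vanishes on $Y\setminus Y_a$. So $w_a$ lies in the kernel of the surjective restriction map $P_k(Y)\to P_k(Y\setminus Y_a)$. Filtering $W$ by the number of initial coordinates that vanish gives
$$\dim W\le\sum_a\big[h_Y(k)-h_{Y\setminus Y_a}(k)\big].$$

4. Together, steps 2 and 3 give
$$\sum_a\big[h_{Y_a}(k)+h_{Y\setminus Y_a}(k)-h_Y(k)\big]\le\sum_a\big[h_{Y_a}(k)-h_{Y_a}(k-\delta)\big].$$
Sum over $k\ge0$. The left side becomes $V_Y(\rho)$. The right side telescopes to $\delta\sum_a|Y_a|=\delta\sum_Y\rho$. This proves (5).

For the matrix of Proposition 3.2, we have $\delta=3d$, $\rho\le QD$ and $V_Y(\rho)=Q\,V_Y(\mathrm{OT}^\star)$. This proves (6). ∎

### 3.3 The $\sqrt N$ threshold

An algorithm tries to learn about a hidden input $z$ by calling a transport solver. A *query* consists of a family satisfying Assumption 3.1 and an accuracy $\varepsilon$. Its *price* is $dD/\varepsilon$. A valid answer is any number within $\varepsilon$ of $\mathrm{OT}^\star(z)$. The algorithm may be randomized, adaptive and computationally unbounded.

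For a lower bound it suffices to exhibit one valid solver. The *rounding solver* rounds $\mathrm{OT}^\star(z)$ down to the grid $\varepsilon(\mathbb Z+\vartheta)$, using a fresh uniform shift $\vartheta\in[0,1)$ for each query.

**Theorem 3.4.** *Let $N$ be odd and $z$ uniform. Suppose an algorithm makes at most $q$ queries of price at most $\kappa$ to the rounding solver. Then it outputs the majority of $z$ with probability at most*
$$\frac12+\sqrt{\frac{6q\kappa}{\sqrt N}}.$$
*In particular, success probability $2/3$ requires $q\kappa\ge\sqrt N/216$.*

*Proof.* 1. Fix the algorithm's coins, and use the same shift $\vartheta_j$ for the $j$-th query on every input. Given the earlier shifts, the answers so far partition the cube into cells. Within a cell $Y$, the next query is fixed.

The next answer cuts $Y$ at the thresholds $\varepsilon(\mathbb Z+\vartheta_j)$. Average (3) over $\vartheta_j$ and apply (6):
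$$\mathbb E\Big[\Phi(Y)-\sum_C\Phi(C)\Big]\le\frac{V_Y(\mathrm{OT}^\star)}{\varepsilon}\le3\kappa|Y|.$$
So each round lowers the sum of $\Phi$ over all cells by at most $3\kappa2^N$ in expectation.

Let $T_b$ be the set of inputs on which the output is $b$. It is a union of final cells, and $\Phi$ is superadditive because $\partial\ge0$. Hence
$$\mathbb E\,\partial(T_0,T_1)\le3q\kappa\,2^N.\tag{7}$$

2. Write $N=2m+1$. Let $H_b$ be the half of the cube with majority $b$, and put $s_k=\sum_{i\le k}\binom Ni$, the Hilbert function of the cube. A nonzero multilinear polynomial of degree at most $m$ is nonzero at the indicator vector of one of its minimal monomials, and this vector lies in $H_0$. Substituting $z\mapsto\mathbf 1-z$ shows that it is also nonzero somewhere on $H_1$. Thus $h_{H_b}(k)=s_k$ for $k\le m$.

Deleting a point lowers a Hilbert function by at most one. Therefore
$$h_{T_b}(k)\ge s_k-|H_b\setminus T_b|\qquad(k\le m).$$

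Suppose that, for the given coins and shifts, the output is correct on a fraction $\frac12+\alpha$ of the inputs, with $\alpha>0$. Every binomial coefficient is at most $2^N/\sqrt N$, so $s_{m-i}\ge2^N(\frac12-i/\sqrt N)$. The summand $k=m-i$ of $\partial(T_0,T_1)$ in (2) is then at least
$$s_{m-i}-\big(\tfrac12-\alpha\big)2^N\ge2^N\big(\alpha-i/\sqrt N\big).$$
Sum over the integers $0\le i\le\alpha\sqrt N$, all of which are at most $m$. The other summands are nonnegative, so
$$\partial(T_0,T_1)\ge2^N\alpha^2\sqrt N/2.$$

3. With (7), this gives $\mathbb E[\max(\alpha,0)^2]\le6q\kappa/\sqrt N$. Jensen's inequality finishes the proof. ∎

Above the threshold, the limitation disappears entirely.

**Theorem 3.5.** *Let $p=2$, $\eta\in(0,1)$ and $D\ge2$. For every $f:\{0,1\}^N\to\{0,1\}$ there are a fixed directed graph, a fixed target $\mathcal R$ and sources $\mathcal L_z$, forming a family of degree $O_\eta(\sqrt N)$ with shortest-path costs at most $D$, such that*
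$$f(z)=1\ \Rightarrow\ \mathrm{OT}^\star(z)\le1+\eta D,\qquad f(z)=0\ \Rightarrow\ \mathrm{OT}^\star(z)\ge(1-\eta)D.$$

Shifts along nearly orthogonal vectors, which we use below, also underlie the Ruzsa–Szemerédi graphs of Fischer et al. (2002).

*Proof.* 1. Let $n=\max(8N,\lceil64/\eta\rceil)$. A random linear map $\mathbb F_2^N\to\mathbb F_2^n$ sends a given nonzero vector to weight below $n/4$ with probability at most $e^{-n/8}<2^{-N}$. So there is an encoding $w(z)\in\{\pm1\}^n$, each coordinate the sign of a parity, with
$$\langle w(z),w(z')\rangle\le n/2\qquad(z\ne z').$$
Put $b=\lfloor\sqrt{\eta n}/8\rfloor\ge1$, and let $\xi$ be uniform on $\{-b,\dots,b\}^n$. By Chebyshev's inequality, for every $w\in\{\pm1\}^n$,
$$\mathbb P\big(|\langle\xi,w\rangle|\ge n/4\big)\le16b^2/n\le\eta/4.\tag{8}$$

2. Let $U$ and $X$ be disjoint copies of $\{-b-1,\dots,b+1\}^n$. Join $u\in U$ to $x\in X$ if $u-x=w(z')$ for some $z'$ with $f(z')=1$. Add a directed path on $D-1$ new vertices, whose first vertex is entered from all of $U$ and whose last vertex leads to all of $X$. Every distance from $U$ to $X$ is now $1$ or $D$. Let $\mathcal R$ be the law of $\xi$ on $X$.

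3. We can sample the law of $\xi+w(z)$ while reading few coordinates of $w(z)$. In each coordinate $i$, choose uniformly among the $2b+1$ options
$$-b+1,\ \dots,\ b-1,\quad b\,w_i(z),\quad(b+1)\,w_i(z).$$
Only the last two require reading $w_i(z)$. The expected number of reads is at most $n/b\le16\sqrt{n/\eta}$. By Markov's inequality, it exceeds $d=\lceil32\sqrt n\,\eta^{-3/2}\rceil$ on at most an $\eta/2$ fraction of the seeds. On those seeds, output $0$ instead.

Let $\mathcal L_z$ be the resulting law on $U$. It is within total variation $\eta/2$ of the law of $\xi+w(z)$. Each seed reads at most $d$ parities, so Assumption 3.1 holds with degree $d$ and $Q=(2b+1)^n$.

4. If $f(z)=1$, couple $\xi+w(z)$ with $\xi$. Accounting for the altered seeds, the cost is at most $1+\eta D/2$.

If $f(z)=0$, take any coupling. By (8), with probability at least $1-\eta$ we have both $\langle u,w(z)\rangle>3n/4$ and $\langle x,w(z)\rangle<n/4$. Then $\langle u-x,w(z)\rangle>n/2$, so $u$ and $x$ are not adjacent and their distance is $D$. ∎

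Taking $D=2$, $\eta=1/10$ and $\varepsilon=1/4$ shows that the bound $q\kappa=\Omega(\sqrt N)$ is tight. Most functions have no good polynomial approximation of degree $O(\sqrt N)$. So the OT cost is not itself close to a polynomial of comparable degree, and Theorem 3.4 cannot be obtained by such an approximation.

The lower bound also fails for general linear programs. The normalized $\ell_1$ distance from $w(z)$ to the convex hull of $\{w(z'):f(z')=1\}$ is the value of a linear program whose data are single parities. It is $0$ when $f(z)=1$ and at least $1/2$ otherwise.

### 3.4 Exact versus approximate transport

An instance of *succinct OT* consists of circuits sampling $\mathcal L$ and $\mathcal R$ on $\{0,1\}^n$, a circuit deciding the edges of a directed graph, and integers $D$ and $1/\varepsilon$ in unary. Its value is $\mathrm{OT}^\star$ for the cost $\min(\mathrm{dist},D)$. Approximating it is NP-hard, since a path of length two can guess a witness. Relative to an oracle, the circuits may contain oracle gates.

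We use the form of the algebrization barrier (Aaronson & Wigderson, 2009) due to Aydınlıoğlu & Bach (2018). Given Boolean functions $A_n:\{0,1\}^n\to\{0,1\}$, the associated *affine oracle* returns any requested bit of the multilinear extension of $A_n$ at any point of $\mathbb F_{2^k}^n$. They show that $\mathrm{PSPACE}\subseteq\mathrm{IP}$ holds relative to every affine oracle.

**Theorem 3.6.**

1. *Relative to every oracle, exact succinct OT is PSPACE-hard, already for $D=2$.*
2. *Relative to some affine oracle, approximate succinct OT is not PP-hard, even under randomized polynomial-time Turing reductions. As usual, a reduction must work with every valid solver.*
3. *Fix $p,h,D$ and $\varepsilon>0$. Suppose a depth-$h$ circuit with AND, OR, NOT and $\mathrm{MOD}_p$ gates maps $z\in\{0,1\}^N$ to a square cost matrix with entries in $\{0,\dots,D\}$. Suppose that, with uniform marginals, $\mathrm{OT}^\star\le a$ for one value of the majority and $\mathrm{OT}^\star\ge a+\varepsilon$ for the other. Then the circuit has size $\exp(\Omega(N^{1/(2h)}))$.*

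Part 1 is a classical reduction, included for contrast. For part 3, note that exact OT counts with no preprocessing: diagonal costs $z_i$ and off-diagonal costs $1$ give $\mathrm{OT}^\star=\frac1N\sum_iz_i$. Hence no polynomial-size $\mathrm{AC}^0[p]$ many-one reduction takes exact OT to OT with a constant gap. The proofs are in Appendix A.1.

## 4. Permutations

We turn to the large-scale benchmark of Maksimov et al. (2026). States are permutations $\sigma\in\mathrm S_n$, and an edge swaps two adjacent entries. The source is uniform. The target is proportional to $\theta^{\mathrm{fix}(\sigma)}$, where $\mathrm{fix}$ counts fixed points and $\theta=e^{1/2}$. They computed the optimum for $n=4,8$ and described $n=20$ as intractable.

Let $\mu_k$ be the law obtained by choosing a uniform set $S$ of $k$ positions and then a uniform permutation fixing $S$ pointwise. Thus
$$\mu_k(\sigma)=\frac{k!}{n!}\binom{\mathrm{fix}(\sigma)}k.$$
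For a random $K\in\{0,\dots,n\}$, let $\mu_K$ be the corresponding mixture. Put
$$g(k)=\frac{k(2n+k+1)}{12}\quad(k<n),\qquad g(n)=g(n-1).$$

**Theorem 4.1.** *If $K'$ stochastically dominates $K$, then*
$$\mathrm{OT}^\star(\mu_K,\mu_{K'})=\mathbb E\,g(K')-\mathbb E\,g(K),$$
*and an optimal GFlowNet policy can be evaluated with $\mathrm{poly}(n)$ arithmetic operations. In particular, for the uniform source and the target proportional to $(1+\beta)^{\mathrm{fix}}$, with fixed $\beta\ge0$,*
$$\mathrm{OT}^\star=\frac{\sum_{k=0}^ng(k)\beta^k/k!}{\sum_{k=0}^n\beta^k/k!}=\frac{2(n+1)\beta+\beta^2}{12}+o(1).\tag{9}$$

*Proof.* 1. Every edge changes the inversion number $\mathrm{inv}$ by one. Multiplying (1) by $\mathrm{inv}(s)$ and summing shows that every feasible flow has mass at least $\mathbb E_{\mathcal L}\mathrm{inv}-\mathbb E_{\mathcal R}\mathrm{inv}$. Equality holds if the flow is *descending*, meaning that it only uses edges which remove an inversion. We construct such a flow.

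2. On $\mathrm S_m$, send mass $1/m!$ from $\pi$ along the swap of positions $j,j+1$ whenever $\pi(j)>j\ge\pi(j+1)$. The net outflow at $\pi$, multiplied by $m!$, is
$$\sum_{j=1}^{m-1}\big(\mathbb I[\pi(j)>j]-\mathbb I[\pi(j+1)>j]\big)=\#\{j:\pi(j)>j\}-\big(\#\{j:\pi(j)\ge j\}-1\big)=1-\mathrm{fix}(\pi).$$

3. Fix $k<n$ and a $k$-set $S$. Apply step 2 to the permutation induced on the $m=n-k$ positions outside $S$. Each swap now exchanges the entries at positions $a<b$ such that
$$\sigma(a)\ge b,\qquad\sigma(b)\le a,\qquad\sigma(i)=i\ \text{ for }a<i<b.\tag{10}$$
Carry it out by moving $\sigma(a)$ rightwards to position $b$, and then moving $\sigma(b)$ leftwards to position $a$. By (10), each adjacent swap on this route removes an inversion.

Average over $S$. This gives a descending flow $\mathcal F_k$ whose net outflow at $\sigma$ is
$$\mu_k(\sigma)\big(1-(\mathrm{fix}(\sigma)-k)\big)=\mu_k(\sigma)-\mu_{k+1}(\sigma).$$
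The weights $\omega_k=\mathbb P(K'>k)-\mathbb P(K>k)$ are nonnegative. So $\sum_k\omega_k\mathcal F_k$ is a descending flow from $\mu_K$ to $\mu_{K'}$, and it is optimal.

4. It remains to compute $\mathbb E_{\mu_k}\mathrm{inv}$ for $k<n$. Pairs outside $S$ contribute $m(m-1)/4$, and pairs inside $S$ contribute nothing. A point of $S$ with $a$ free positions to its left takes part in $2a(m-a)/m$ inversions on average. For a uniformly chosen point of $S$, $a$ is uniform on $\{0,\dots,m\}$, so the average is $(m-1)/3$. Hence
$$\mathbb E_{\mu_k}\mathrm{inv}=\frac{m(m-1)}4+\frac{k(m-1)}3=\frac{n(n-1)}4-g(k).$$
The case $k=n$ follows from $\mu_n=\mu_{n-1}$.

Finally, $(1+\beta)^{\mathrm{fix}}=\sum_k\beta^k\binom{\mathrm{fix}}k$. So the target is $\mu_{K'}$, where $K'$ is Poisson$(\beta)$ conditioned to be at most $n$. This gives (9). The policy is evaluated in Appendix A.2. ∎

Mean inversion numbers of conjugation-invariant laws were already known (see Hultman, 2014). The new ingredient is the descending flow, which proves stochastic domination in the weak order. The usual correlation inequality is unavailable for this purpose, because it fails in that order (Johnson et al., 2020).

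**Table 1.** The optimum (9) at $\beta=e^{1/2}-1$, compared with the values reported by Maksimov et al. (2026, Table 2). Here $\lambda$ is their regularization coefficient.

| | $n=4$ | $n=8$ | $n=20$ |
|---|---|---|---|
| Exact optimum (9) | **0.567** | **1.008** | **2.306** |
| Reported exact solver | 0.567 | 1.008 | not available |
| Learned length, $\lambda=10^{-2}$ | 0.557 | 1.010 | 4.436 |
| Learned length, $\lambda=10^{-1}$ | 0.445 | 0.645 | 2.313 |

The formula reproduces both solver values. At $n=20$, the policy with the smaller sampling error ($\lambda=10^{-2}$) is $1.92$ times as long as necessary. The other policy has nearly the optimal length, but its reported sampling error is eight times larger. At $n=8$ that setting falls 36% below the optimum, which no policy with the correct marginals can do.

## 5. Conclusion

We found a sharp threshold for what approximate transport costs can reveal about algebraically encoded data. Below degree $\sqrt N$ they are nearly useless for computing majority, and at degree $O(\sqrt N)$ they can encode any function. As a result, the method that makes causal transport PSPACE-hard to approximate cannot do the same for the problem that GFlowNets solve. The closed form for permutations supplies ground truth at every size and shows that the reported training result at $n=20$ is far from optimal.

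Two questions remain open. Does approximate succinct OT lie in a natural class believed to be smaller than PSPACE? Does Theorem 3.4 extend to algorithms that inspect a near-optimal policy as well as its cost?

## A. Remaining proofs

### A.1 Proof of Theorem 3.6

**Part 1.** We use the reduction from reachability to matching (Chandra et al., 1984). Take a deterministic polynomial-space oracle machine whose queries have polynomial length. Add a step counter, so that its configuration graph is acyclic and the initial configuration $s$ has no predecessor.

Let $\mathcal L,\mathcal R$ be uniform on two disjoint copies of the set of configuration strings. Join a left vertex $v$ to the right copy of its successor, if it has one. Also join it to the right copy of $v$ if $v\ne s$, and to the right copy of $s$ if $v$ is accepting.

With $D=2$, the value is $1$ exactly when there is a perfect matching. View such a matching as a permutation. Its cycle through $s$ is an accepting run. Conversely, an accepting run gives a cycle through $s$, and all other strings can be matched to themselves.

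**Part 2.** Consider the language of strings $1^n$ for which a majority of the $N=2^n-1$ values $A_n(y)$, $y\ne0$, equal one. It is in PP relative to the affine oracle. We choose the functions $A_n$ in stages, defeating one clocked probabilistic machine at each stage.

*Step 1: fixing the other lengths.* Let the machine run in polynomial time $q=q(n)\ge n\ge2$. Choose $n$ so that $A_n$ is not yet fixed and $216q^5<\sqrt N$. Set $A_n(0)=0$, and set every other unfixed $A_{n'}$ with $n'\le q$ to zero. Let $z$ list the remaining values of $A_n$. Multilinear extension is $\mathbb F_2$-linear in the truth table. So every oracle bit accessible to the machine on input $1^n$, or to the circuits it writes, is a constant or a parity of $z$.

*Step 2: pricing the queries.* On a fixed input, a circuit written by the machine is a decision tree of depth at most $q$ over these parities. Each of its output events therefore has degree at most $q$. The presence of a given path of length below $D\le q$ has degree at most $q^2$.

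After padding the two samplers' seeds to equal length, each solver call satisfies Assumption 3.1 with $d\le q^2$, $D\le q$ and $1/\varepsilon\le q$. Its price is at most $q^4$. A direct oracle query is simulated by a problem with one source, one target, cost equal to the requested bit and accuracy $1/2$. Its price is $2$.

*Step 3: diagonalizing.* By Theorem 3.4, the machine succeeds with probability below $2/3$ over $z$, its coins and the shifts. We may assume that it never repeats a query. The independent shifts can then be attached to query strings and drawn in advance. By averaging, some choice of $z$ and of the shifts makes the machine succeed with probability below $2/3$ over its coins. Fix this $z$. The chosen shifts define a valid solver, and later stages change no bit on which this computation depends.

**Part 3.** We use the approximation lemma of Razborov (1987) and Smolensky (1987). For a depth-$h$ circuit of size $s$ with these gates, there are Boolean-valued polynomials over $\mathbb F_p$ of degree $(O_p(\log s))^h$ that agree with all its outputs simultaneously on at least 90% of the inputs.

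Read a cost matrix from these polynomials, capping entries at $D$. Each entry is encoded by a constant number of bits. So this family satisfies Assumption 3.1 with $d=O((\log s)^h)$.

The rounding solver returns a value in $(\mathrm{OT}^\star-\varepsilon,\mathrm{OT}^\star]$. Comparing that value with $a$ computes majority on at least 90% of the inputs. Theorem 3.4 gives $(\log s)^h=\Omega(\sqrt N)$. ∎

### A.2 Evaluating the optimal permutation policy

Call $(\sigma,a,b)$ a *move* if it satisfies (10), and put $\ell=b-a-1$. It occurs in $\mathcal F_k$ once for each $k$-set of fixed points of $\sigma$ that contains the $\ell$ positions between $a$ and $b$. Each occurrence has mass $k!/n!$. Its total mass is therefore
$$\frac1{n!}\sum_{k=\ell}^{n-1}\omega_k\,k!\binom{\mathrm{fix}(\sigma)-\ell}{k-\ell}.$$

To compute the flow on a given edge, enumerate $a$, $b$ and the position of that edge along the route of $2(b-a)-1$ swaps. There are $O(n^3)$ choices, and each determines $\sigma$ by undoing the preceding swaps. Add the masses of the choices that give a move whose route uses the edge at that position.

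Together with $\mathcal R$, these edge flows determine the policy of Section 2.1. The flow is acyclic, so the policy terminates. Its output has law $\mathcal R$, and its expected number of swaps is $\mathrm{OT}^\star$. ∎
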